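# On the Minimax Monte Carlo Simulation of Receivers With Convex Decision Regions in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—Bucklew and Radeke gave a one-parameter biasing density for Gaussian noise that is logarithmically efficient, in fixed dimension, regardless of the shape of the error set. We strengthen efficiency to minimax optimality. For a convex decision region with error probability in a prescribed closed subinterval of $(0,1/2]$, we find the unique density minimizing the worst-case relative variance, in every dimension $d\ge2$. Suitable members of this family remain efficient for all the sets covered by the earlier theorem. We then find the worst-case cost of the best adaptive black-box simulation, at fixed relative accuracy, of error probabilities of at least $e^{-L}$. For fixed $d$ it has order $(L/\log L)^{(d-1)/2}$, for convex decision regions and for error sets with an inner ball condition. Every fixed mixture of mean shifts needs order at least $L^{d/2}$. For convex decision regions and $d,L\to\infty$, the logarithm of the cost is asymptotic to $(d/2)\log[u/(1+\log u)]$, where $u>1$ solves $u-1-\log u=2L/d$.

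**Index Terms**—Gaussian noise, importance sampling, minimax estimation, Monte Carlo simulation, splitting.

## I. INTRODUCTION

The error probability of a good receiver is usually too small to be measured by counting errors. Importance sampling draws the noise from a biasing density $q$ in place of its true density $p$, and reweights the errors that occur. If $A$ is the set of noise vectors causing an error and $Y_1,\dots,Y_k$ are independent samples from $q$, the estimate is

$$\hat\rho=\frac1k\sum_{i=1}^k 1_A(Y_i)\frac{p(Y_i)}{q(Y_i)}.\tag{1}$$

Choosing $q$ well normally requires the geometry of $A$, which is hidden inside the receiver. Bucklew and Radeke [3] showed that one number is enough to obtain the best exponential decay rate of the variance. That number is the distance from $A$ to the origin.

Their criterion ignores a factor that grows quickly with the dimension, and this factor determines the length of the simulation. In this paper we ask how small it can be made when the shape of $A$ is unknown.

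We answer the question for convex decision regions, which include those of every maximum-likelihood decoder on a Gaussian channel. Among fixed biasing densities, we find the exact minimax choice. Among all adaptive procedures, we find the optimal order of the worst-case cost in fixed dimension and its optimal exponent in growing dimension. The fixed-dimension adaptive result also holds without convexity, under an inner ball condition.

Section II sets up the problem. Section III reviews earlier work and states the theorems. Section IV gives examples, and Section V discusses the scope of the results. The proofs are in the Appendix.

## II. PROBLEM SETUP AND PRELIMINARIES

Throughout, $d\ge2$, $X$ is a standard Gaussian vector in $\mathbb R^d$ with density $p$ and law $\gamma$, and $T=\|X\|$. The quality of (1) is measured by

$$F_q(A)=\int_A\frac{p^2}{q}\,dx,\qquad V_q(A)=\frac{F_q(A)}{\gamma(A)^2}.$$

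When $V_q(A)$ is finite, (1) is unbiased with relative variance $(V_q(A)-1)/k$. By Chebyshev's inequality, $\lceil3V_q(A)/\varepsilon^2\rceil$ samples then give relative error at most $\varepsilon$ with probability at least $2/3$.

In [3], the noise is $G/\sqrt n$, where $G$ is centered Gaussian with covariance $K$, and the error set $D$ is fixed. Its rate is $r=\inf_{x\in D}x^TK^{-1}x/2$. Whitening replaces $D$ by $A_n=\sqrt nK^{-1/2}D$, which lies at distance $\sqrt{2nr}$ from the origin. The sets treated in [3] satisfy $n^{-1}\log\gamma(A_n)\to-r$. A sequence $q_n$ is *efficient* if $n^{-1}\log F_{q_n}(A_n)\to-2r$.

For $0<\rho\le\rho'\le1/2$ and $0<\alpha\le1$, we use two classes of error sets.

- $\mathcal C(\rho,\rho')$ consists of the closed sets $A$ with convex complement and $\rho\le\gamma(A)\le\rho'$.
- $\mathcal B_\alpha(\rho)$ consists of the closed sets $A$ with $\gamma(A)\ge\rho$ that are unions of closed balls of radius $\alpha(1+\operatorname{dist}(0,A))$.

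By separation, a set in the first class is a union of half-spaces $H_{v,b}=\{x:\langle v,x\rangle\ge b\}$ with $\|v\|=1$. Thus the second class contains the first.

We write $L=\log(1/\rho)$ and $\beta=Q^{-1}(\rho)$, where $Q$ is the standard normal tail function. For $b\ge0$,

$$\frac{e^{-b^2/2}}{\sqrt{2\pi}(1+b)}\le Q(b)\le e^{-b^2/2}.\tag{2}$$

In particular, $\beta^2\sim2L$ as $L\to\infty$.

Let $c_b(t)$ be the fraction of the sphere of radius $t$ that lies in $H_{v,b}$, where $b\ge 0$. It is nondecreasing in $t$ and vanishes for $t\le b$. For $t>b$, with $\omega=(1-b^2/t^2)^{1/2}$,

$$c_b(t)=(d-1)k_d\,\omega^{d-1}\int_0^1\frac{x^{d-2}\,dx}{\sqrt{1-\omega^2x^2}},\qquad k_d=\frac{\Gamma(d/2)}{2\sqrt\pi\,\Gamma((d+1)/2)}\ge\frac1{\sqrt{2\pi d}}.$$

The integral increases with $\omega$, and $c_0=1/2$. Hence

$$k_d\,\omega^{d-1}\le c_b(t)\le\tfrac12\,\omega^{d-1}.\tag{3}$$

For fixed $d$, the lower bound is asymptotically exact as $\omega\to0$.

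We also use two classical theorems.

*Spherical isoperimetry* (Lévy and Schmidt; see [7]). Suppose a nonempty closed subset of the unit sphere has at least the measure of a cap of angular radius $\psi$. Then its closed angular $\delta$-neighborhood has at least the measure of a cap of radius $\psi+\delta$.

*Hypercontractivity* (Nelson [12]). Let $X=\sqrt s\,U+\sqrt{1-s}\,U'$, with $U,U'$ independent standard Gaussian vectors and $0\le s\le 1$. For $\lambda>0$ and bounded measurable $f$,

$$\big\|E[f(X)\mid U]\big\|_{1+\lambda}\le\|f(X)\|_{1+s\lambda}.\tag{4}$$

## III. OPTIMAL ESTIMATORS

Sadowsky and Bucklew [14] obtained efficiency from finite mixtures of mean shifts adapted to the set. Bucklew and Radeke [3] removed the dependence on shape by spreading the mean uniformly over the sphere of radius $\sqrt{2nr}$. Further universal families appear in [2], again with a logarithmic guarantee. Uniform efficiency over an interval of thresholds is treated in [8].

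Sharper guarantees use more information about the set. Chan and Lai [4] achieve $V_q=O(\sqrt n)$ for sufficiently regular sets, with a mixing density built from the set. They also show that this order cannot be improved by such mixtures. Wang, Katsevich, and Tong [17] give nonasymptotic bounds that track the dimension, assuming that a unique nearest error point and the boundary curvature there are available.

Radial biasing is also well established. Harbitz [9] samples outside a ball known to be free of errors. Pan and Mow [13] optimize the radial density for a given decoder, in terms of an error profile that has to be estimated.

Our first theorem optimizes over all densities, against all convex decision regions at once. Let $J=[Q^{-1}(\rho'),Q^{-1}(\rho)]$. For a probability measure $\mu$ on $J$, put

$$m_\mu(t)=\int_J\frac{c_b(t)}{Q(b)^2}\,\mu(db),\qquad Z(\mu)=E\sqrt{m_\mu(T)}.$$

**Theorem 1:** Let $d\ge2$ and $0<\rho\le\rho'\le1/2$.

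(a) The functional $Z$ has a maximizer $\mu^*$, and

$$V^*(\rho,\rho'):=\min_q\ \sup_{A\in\mathcal C(\rho,\rho')}V_q(A)=Z(\mu^*)^2.$$

Up to null sets, the unique minimizing density is

$$q^*_{\rho,\rho'}(x)=\frac{p(x)\sqrt{m_{\mu^*}(\|x\|)}}{Z(\mu^*)}.$$

In particular, $q^*_{\rho,\rho}(x)\propto p(x)\sqrt{c_\beta(\|x\|)}$ and $V^*(\rho,\rho)=\rho^{-2}\big(E\sqrt{c_\beta(T)}\big)^2$.

(b) Fix $d$, and let $D$ be any nonempty Borel set, with rate $r$. Suppose that $\rho_n\le Q(\sqrt{2nr})$ for large $n$ and that $\log\log(1/\rho_n)=o(n)$. Then $q_n=q^*_{\rho_n,1/2}$ satisfies

$$\limsup_{n\to\infty}\frac1n\log F_{q_n}(A_n)\le-2r.$$

It is therefore efficient whenever $n^{-1}\log\gamma(A_n)\to-r$. The single choice $\rho_n=e^{-n^2}$ serves every $D$.

*Remark 1:* A sample from $q^*$ is a uniform direction multiplied by an independent radius with density proportional to $t^{d-1}e^{-t^2/2}\sqrt{m_{\mu^*}(t)}$. Finding $\mu^*$ is a concave maximization over measures on an interval, and it requires no runs of the receiver. Part (b) shows that this optimization preserves the generality of [3].

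We next measure the cost of a fixed density. Let $k(q)$ be the least $k$ such that, for every half-space of probability $\rho$, the estimate (1) has relative error at most $1/2$ with probability at least $2/3$. A *mixture of mean shifts* is a density $\int p(x-y)\,\pi(dy)$, with $\pi$ a probability measure. The density of [3] has this form for every value of its parameter.

**Theorem 2:** Let $L\to\infty$.

(a) For fixed $d\ge2$,

$$V^*(\rho,\rho)\sim\frac{\Gamma((d+3)/4)^2}{k_d\,\Gamma((d+1)/2)^2}\,L^{(d-1)/2}.$$

There is $c=c(d)>0$ such that, for large $L$, every density has $k(q)\ge cL^{(d-1)/2}$ and every mixture of mean shifts has $k(q)\ge cL^{d/2}$.

(b) If $2L/d\to\kappa\in(0,\infty)$, then

$$\frac2d\log V^*(\rho,\rho)\to1+\kappa-\sqrt{1+\kappa^2}+\log\frac{1+\sqrt{1+\kappa^2}}2,$$

and $(2/d)\log k(q)\ge\log(1+\kappa)-o(1)$, uniformly in $q$.

Adaptation passes these lower bounds. A *run* of the receiver reveals whether a chosen point lies in $A$. A procedure may choose its points at random and in the light of earlier runs. Fix $\varepsilon\in(0,1/2]$. For a class $\mathcal A$, let $\mathcal N(\mathcal A)$ be the least budget of runs with which one procedure attains relative error at most $\varepsilon$, with probability at least $2/3$, for each $A\in\mathcal A$. Define $u>1$ and $\Lambda$ by

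$$u-1-\log u=\frac{2L}d,\qquad\Lambda=\frac d2\log\frac u{1+\log u}.\tag{5}$$

**Theorem 3:**

(a) Fix $d\ge2$ and $\alpha\in(0,1]$. As $L\to\infty$, both $\mathcal N(\mathcal C(\rho,1/2))$ and $\mathcal N(\mathcal B_\alpha(\rho))$ are

$$\Theta\big((L/\log L)^{(d-1)/2}\big).$$

(b) There are $C$ and $L_0$, depending only on $\varepsilon$, such that for all $d\ge2$ and $L\ge L_0$,

$$\Lambda-C\log L\le\log\mathcal N(\mathcal C(\rho,1/2))\le\Lambda+C\sqrt{L\log L}.$$

Moreover, $\log\mathcal N(\mathcal C(\rho,1/2))\sim\Lambda$ whenever $d\to\infty$ and $L\to\infty$, at any relative speed.

All the upper bounds are attained by unbiased estimators.

*Remark 2:* The estimator for (b) writes the noise as the endpoint of a random walk. After each step, it extrapolates the walk linearly to the final time and tests that point for an error. Walks that produce an error are replicated, and the others are discarded. The estimator needs no minimum rate point or gradient, only the binary outcome of each run.

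## IV. EXAMPLES

*Example 1 (Two Dimensions):* Here $c_\beta(t)=\pi^{-1}\arccos(\beta/t)$ for $t>\beta$. Thus

$$q^*_{\rho,\rho}(x)\propto e^{-\|x\|^2/2}\sqrt{\arccos(\beta/\|x\|)}\;1_{\{\|x\|>\beta\}},$$

and $V^*(\rho,\rho)\sim4\Gamma(5/4)^2\sqrt L\approx3.29\sqrt L$. The density of [3] needs order at least $L$ samples for a half-plane. The best adaptive procedure needs order $\sqrt{L/\log L}$ runs for the whole class.

*Example 2 (Small Noise):* In the model of [3], let $r>0$, and let $D$ be a closed union of balls of a common radius. The set may be disconnected and may have infinitely many minimum rate points. Then $A_n\in\mathcal B_\alpha(e^{-Rn})$ for some fixed $\alpha$, any $R>r$, and all large $n$. Given only $\alpha$ and $R$, Theorem 3(a) estimates the error probability in $O((n/\log n)^{(d-1)/2})$ runs. The density of [3] is rotation invariant after whitening. By Theorem 2(a), it needs order at least $n^{d/2}$ samples even when $D$ is a single half-space.

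*Example 3 (Maximum-Likelihood Decoding):* Given the transmitted codeword, the region of correct decoding is a convex Voronoi cell. Our results therefore apply to the word error probability of any code on a Gaussian channel. For $d\sim2L$ we have $\kappa=1$ and $u\approx3.146$. The worst-case costs over all convex regions have the form $\rho^{-\eta+o(1)}$, with the following rounded exponents.

| Method | $\eta$ |
|---|---|
| Direct Monte Carlo | 1 |
| Minimax relative second moment $V^*(\rho,\rho)$ | 0.774 |
| Lower bound on the sample size of any fixed density | 0.693 |
| Optimal adaptive procedure | 0.382 |

The adaptive gain is exponential for every $\kappa>0$, because $(1+\kappa)(1+\log u)-u=\kappa\log u>0$.

## V. DISCUSSION

The hardest error set depends on what the simulator may do. Against the minimax density it is a half-space, because no other convex receiver with the same error probability places its errors closer to the origin. Against an adaptive procedure, our lower bound uses a half-space concealed behind the exterior of a ball. That exterior must itself have small probability, which limits how well the half-space can be hidden.

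The results are worst-case statements. A density designed for a known set can do much better, as in [4] and [17]. The value $V^*(\rho,\rho)$ is a benchmark in which the error level is specified and only the shape is unknown. In fixed dimension, its order is also reached by the density of [9], though that density is not minimax.

Some questions remain open. We have no closed form for $\mu^*$ when $\rho<\rho'$. The remainder terms in Theorem 3(b) do not match. The random-walk estimator is controlled in mean absolute error, and we claim no matching variance bound. Bit error sets generally do not have convex complements, so Theorem 3(b) does not cover them.

## APPENDIX

### Proof of Theorem 1

The first lemma is a form of the half-space comparison of Landau and Shepp [11]. The idea of applying isoperimetry sphere by sphere comes from that work.

**Lemma 1:** Let $A$ be closed with convex complement, and let $\gamma(A)=Q(b)$ with $b\ge0$. For every nonincreasing $w:(0,\infty)\to[0,\infty]$,

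$$E[w(T)1_A(X)]\le E[w(T)c_b(T)].$$

*Proof:* Let $A_t$ be the set of unit vectors $\theta$ with $t\theta\in A$, and let $a(t)$ be its normalized measure. Suppose that $a(s)>c_b(s)$, and let $t>s$.

For $\theta\in A_s$, choose a half-space with $s\theta\in H_{v,b'}\subset A$. Then $b\le b'\le s$. The angle between $\theta$ and $v$ is at most $\arccos(b'/s)$, and $A_t$ contains the cap of radius $\arccos(b'/t)$ about $v$. The function

$$\delta(x)=\arccos(x/t)-\arccos(x/s)$$

is nondecreasing on $[0,s]$, since its derivative is $(s^2-x^2)^{-1/2}-(t^2-x^2)^{-1/2}$. Hence $A_t$ contains the closed $\delta(b)$-neighborhood of $A_s$. Since $\arccos(b/s)+\delta(b)=\arccos(b/t)$, isoperimetry gives $a(t)\ge c_b(t)$.

It follows that $a-c_b$ is nonpositive below some $t_0\in[0,\infty]$ and nonnegative above it. Also $E[(a-c_b)(T)]=0$. Therefore $E[(a-c_b)(T)1_{\{T\le t\}}]\le0$ for every $t$. Integrating over the level sets of $w$ finishes the proof. ∎

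*Part (a).* Once Lemma 1 is available, the saddle-point calculation is the one for the information radius of order two [15].

The map $b\mapsto m_b(t):=c_b(t)/Q(b)^2$ is continuous on $J$ and bounded by $\rho^{-2}$. So $Z$ is weakly continuous on a compact set and has a maximizer $\mu^*$. Write $m=m_{\mu^*}$ and $Z=Z(\mu^*)>0$.

For any density $q$, average over uniform $v$ and over $b\sim\mu^*$. The Cauchy–Schwarz inequality gives

$$\sup_AV_q(A)\ge E\,V_q(H_{v,b})=\int\frac{p(x)^2m(\|x\|)}{q(x)}\,dx\ge Z^2.$$

The last inequality is strict unless $q=q^*$ almost everywhere.

For the converse, fix $b\in J$. Mixing $\mu^*$ with a point mass at $b$ gives, for $0<\lambda\le1$,

$$E\left[\frac{\sqrt{m+\lambda(m_b-m)}-\sqrt m}{\lambda}(T)\right]\le0.$$

By concavity, the quotients increase as $\lambda\downarrow0$, and they are at least $-\sqrt m$. Monotone convergence yields $E[(m_b/\sqrt m)(T)]\le Z$, where $0/0=0$.

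The weight $w=p/q^*=Z/\sqrt m$ is a nonincreasing function of the radius. If $A\in\mathcal C(\rho,\rho')$ has $\gamma(A)=Q(b)$, Lemma 1 gives

$$V_{q^*}(A)\le Z\,E[(m_b/\sqrt m)(T)]\le Z^2.$$

*Part (b).* We first bound $V^*$ by scaling the variance. Let $q$ be the $N(0,\sigma^2I)$ density with $\sigma^2=1+2L/d$. If $A\in\mathcal C(\rho,1/2)$ has $\gamma(A)=Q(b)$, then $b^2\le2L$ and $\|x\|\ge b$ on $A$. So on $A$,

$$p/q\le\sigma^de^{-b^2/2+b^2/(2\sigma^2)}\le\sigma^de^{d/2}e^{-b^2/2}.$$

With (2), this shows that in every dimension

$$V^*(\rho,1/2)\le\sqrt{2\pi}\,(1+\sqrt{2L})\,[e(1+2L/d)]^{d/2}.\tag{6}$$

Under the hypotheses of (b), we thus have $V_n:=V^*(\rho_n,1/2)=e^{o(n)}$.

If $r=0$, then $F_{q_n}(A_n)\le2F_{q_n}(H_{v,0})\le V_n/2$, which suffices.

If $r>0$, put $t=\sqrt{2nr}$ and $b=t-2$. For large $n$, $b\in J$. The unit ball centered at $(b+1)v$ lies in $H_{v,b}\cap\{\|x\|\le t\}$, and its probability is at least $c\,e^{-t^2/2}$ with $c=c(d)>0$. The weight $w_n=p/q_n$ is nonincreasing, so

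$$c\,e^{-t^2/2}w_n(t)\le F_{q_n}(H_{v,b})\le V_nQ(b)^2\le V_ne^{-(t-2)^2}.$$

Therefore $F_{q_n}(A_n)\le w_n(t)P(T\ge t)\le e^{-2nr+o(n)}$. Efficiency follows because $F_{q_n}(A_n)\ge\gamma(A_n)^2$. ∎

### Proof of Theorem 2

*The value for fixed $d$.* Substitute $t^2=\beta^2+2y$. The law of $T$ becomes $C_d\,t^{d-2}e^{-\beta^2/2-y}dy$, where $C_d$ depends only on $d$. By (3) and dominated convergence, for $a\in\{1/2,1\}$,

$$E\,c_\beta(T)^a\sim C_d\,\beta^{d-2}e^{-\beta^2/2}\,k_d^a\,(2/\beta^2)^{a(d-1)/2}\,\Gamma\!\left(1+\frac{a(d-1)}2\right).$$

For $a=1$ the left side equals $\rho$. Squaring the ratio of the two cases gives the formula in (a).

*The value for $2L/d\to\kappa$.* By Stirling's formula, $T^2/d$ has density $e^{o(d)}y^{-1}e^{-d(y-1-\log y)/2}$, where the first factor does not depend on $y$. Laplace's method and (3) give

$$\frac2d\log V^*(\rho,\rho)\to2\kappa+\max_{y>\kappa}\,[\,2-2y+\log(y(y-\kappa))\,].$$

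The maximum is at $y=(1+\kappa+\sqrt{1+\kappa^2})/2$, where $y(y-\kappa)=(1+\sqrt{1+\kappa^2})/2$. This gives the limit in (b).

*The lower bounds.* Let $H=H_{v,\beta}$, $t>\beta$, and $S=\{\beta\le\|x\|\le t\}$. If $\hat\rho\ge\rho/2$, then either some sample falls in $H\cap S$, or the samples of norm above $t$ contribute at least $\rho/2$. Apply Markov's inequality to the second event, and average over uniform $v$. This gives

$$\frac23\le k(q)\,c_\beta(t)\int_Sq\,dx+2P(T>t\mid X\in H).\tag{7}$$

Given $X\in H$, the variable $T^2-\beta^2$ is the sum of a $\chi^2_{d-1}$ variable and the nonnegative variable $\langle v,X\rangle^2-\beta^2$. The latter has mean at most $2$, by the bound $\sqrt{2\pi}\,Q(\beta)\ge\beta e^{-\beta^2/2}/(1+\beta^2)$.

For (a), take $t^2=\beta^2+6(d+1)$. The last term of (7) is then at most $1/3$, and $c_\beta(t)=O(\beta^{1-d})$ by (3). This proves the bound for arbitrary $q$.

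For mean shifts we use the thinness of $S$, as in [4]. Each $x\in S$ has a coordinate with $|x_i|\ge\beta/\sqrt d$. On a line parallel to the $i$th axis, such points have total length at most $\sqrt d\,(t^2-\beta^2)/\beta$. Every shifted standard Gaussian therefore gives $S$ probability at most $d^{3/2}(t^2-\beta^2)/\beta=O(1/\beta)$. The same holds for every mixture, and (7) gains a factor of order $\beta$.

For (b), fix $\eta>0$ and take $t^2=\beta^2+(1+\eta)d$. The last term of (7) tends to zero by the law of large numbers. Then (3) gives $(2/d)\log k(q)\ge\log(1+\kappa/(1+\eta))-o(1)$. Let $\eta\downarrow0$. ∎

### Proof of Theorem 3: Lower Bounds

We hide a cap in a ball, as in the oracle lower bounds for the radius of a convex body [1].

Choose $\tau$ and $b$ with $P(T\ge\tau)=\rho$ and $Q(b)=4\rho$. Then $b<\tau$. For large $L$, both $A_0=\{\|x\|\ge\tau\}$ and $A_v=A_0\cup H_{v,b}$ belong to $\mathcal C(\rho,1/2)$. A correct output is at most $3\rho/2$ for $A_0$ and at least $2\rho$ for $A_v$.

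Run a procedure with budget $\mathcal N$ on both sets, with the same random numbers and an independent uniform $v$. The two executions agree unless a point tested under $A_0$ lies in $H_{v,b}\setminus A_0$. This has probability at most $\mathcal N c_b(\tau)$. Success probability $2/3$ in both cases therefore requires

$$\mathcal N\ge\frac1{3c_b(\tau)}.$$

The Chernoff bound and (5) give $P(T^2\ge du)\le\rho$. Hence $\tau^2\le du=2L+d(1+\log u)$. By (2), $b^2\ge2L-2\log L$ for large $L$. Now (3) yields

$$c_b(\tau)\le\left[\frac{d(1+\log u)+2\log L}{du}\right]^{(d-1)/2}.\tag{8}$$

We have $\log u=O(\log L)$, uniformly in $d\ge2$. For fixed $d$, the bracket in (8) is $O(\log L/L)$, which proves the lower bound in (a). For general $d$, the right side of (8) is at most $L\,e^{-(1-1/d)\Lambda}$. Since $\Lambda/d=O(\log L)$, the lower bound in (b) follows.

### Proof of Theorem 3(a): Upper Bound

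Let $A\in\mathcal B_\alpha(\rho)$ and $b=\operatorname{dist}(0,A)$. Constants here may depend on $d,\alpha,\varepsilon$. Since $P(T\ge b)\ge\rho$, we have $b=O(\sqrt L)$. Put $C_0=108/\alpha$.

**Lemma 2:** Suppose $b>0$, and let $\theta,\theta'$ be unit vectors with $\|\theta-\theta'\|\le\eta$. If $t\theta\in A$, $0<t\le b(1+y)$ with $0\le y\le\alpha/24$, and

$$C_0(\eta\sqrt y+\eta^2)\le(t'-t)/b\le\alpha/2,$$

then $t'\theta'\in A$.

*Proof:* Measure lengths in units of $b$. The point $t\theta$ lies in a ball of radius $\alpha$ contained in $A$. Write its center as $R\zeta$ with $\|\zeta\|=1$. Then $1+\alpha\le R\le3$ and $R-t\ge\alpha-y\ge\alpha/2$. From

$$\|t\theta-R\zeta\|^2=(R-t)^2+tR\|\theta-\zeta\|^2\le\alpha^2$$

we obtain $\|\theta-\zeta\|^2\le2y$.

Replace $(t,\theta)$ by $(t',\theta')$, and put $\lambda=t'-t$. The first term decreases by at least $\lambda\alpha/2$. The second increases by at most $6\lambda y+27(\eta\sqrt y+\eta^2)\le\lambda\alpha/2$. So $t'\theta'$ lies in the same ball. ∎

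The procedure begins with a pilot phase that returns a set $B$ of positive measure. It returns $\mathbb R^d$ if it exhausts its budget, which is a large constant times $(L/\log L)^{(d-1)/2}$. The procedure then applies (1) with the defensive mixture [10]

$$q=\frac p2+\frac{p\,1_B}{2\gamma(B)}.$$

Let $b_0$ be a large constant. If $b\le b_0$, the ball condition bounds $\gamma(A)$ below, and $V_q(A)\le2/\gamma(A)=O(1)$ for any $B$. For $b>b_0$, we show that the pilot uses $O((b^2/\log b)^{(d-1)/2})$ runs and that

$$A\subset B,\qquad\gamma(B)\le(1+\sqrt b)\,\gamma(A).\tag{9}$$

The pilot then stays within its budget, and $V_q(A)\le2\gamma(B)/\gamma(A)=O(L^{1/4})$. The final sampling phase has negligible cost.

*Step 1: Locating $b$.* To *scan* radius $t$ at mesh $\eta$, test $t\theta$ for all $\theta$ in an $\eta$-net of the unit sphere with $O(\eta^{1-d})$ points. A hit implies $t\ge b$. By Lemma 2 with $y=0$, a hit is certain when $1+C_0\eta^2\le t/b\le1+\alpha/2$.

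Scan the radii $(1+\alpha/8)^i$, $i=0,1,\dots$, with $C_0\eta^2=\alpha/8$, until the first hit. This takes $O(\log b)$ runs and finds $t$ with

$$b\le t\le b(1+\delta),\qquad\delta=\alpha/2.$$

To refine such a pair $(t,\delta)$, scan radius $t/(1+\delta/4)$ with $C_0\eta^2=\delta/4$. After a hit, replace $t$ by this radius. After a miss, $t<b(1+\delta/4)^2$, and we keep $t$. In both cases $\delta$ may be replaced by $3\delta/4$.

Stop as soon as $\delta t\le\lambda:=(\log t)/(8t)$. The final $\delta$ has order $(\log b)/b^2$, so the costs form a geometric series with sum $O((b^2/\log b)^{(d-1)/2})$. We now have $t-\lambda\le b\le t$, and $\lambda b=(1/8+o(1))\log b$ as $b\to\infty$.

*Step 2: Covering $A$.* Put $t_i=t+(i-1)\lambda$, $I=16d$, and $y=(I+2)\lambda/b$. Take a net of mesh $\eta=c\sqrt{\lambda/t}$, with the constant $c$ small enough that $C_0(\eta\sqrt y+\eta^2)\le\lambda/b$. Assign each direction to a nearest net point. Let $W(\theta,i)$ be the set of points with norm in $[t_i,t_{i+1})$ whose direction is assigned to $\theta$.

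For each net point $\theta$ and each $0\le i<I$, test $t_{i+2}\theta$. Mark the cell $W(\theta,i)$ if this point lies in $A$. This takes $O((b^2/\log b)^{(d-1)/2})$ runs. Lemma 2, applied with radial increments between $\lambda$ and $2\lambda$, gives two facts:

- Every cell $W(\theta,i)$ with $i<I$ that meets $A$ is marked.
- If $W(\theta,i)$ is marked, then $W(\theta,i+3)\subset A$.

Let $B$ be the union of the marked cells and $\{\|x\|\ge t_I\}$. Since $t_0\le b$, we have $A\subset B$.

In polar coordinates, for large $b$,

$$\gamma(W(\theta,i))\le e^{3\lambda t_{I+3}}\gamma(W(\theta,i+3))\le\sqrt b\,\gamma(W(\theta,i+3)).$$

The cells are disjoint, so the marked ones have total measure at most $\sqrt b\,\gamma(A)$.

Finally, a point of $A$ of norm $b$ lies in a ball of radius $1/b$ contained in $A$. Hence $\gamma(A)\ge c'b^{-d}e^{-b^2/2}$ for a constant $c'>0$. On the other hand,

$$P(T\ge t_I)=O\big(b^{d-2}e^{-b^2/2-(I-1)\lambda b}\big)=o\big(b^{-d}e^{-b^2/2}\big).$$

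This proves (9) and completes part (a).

### Proof of Theorem 3(b): Upper Bound

Let $A\in\mathcal C(\rho,1/2)$, and write $a=\gamma(A)=e^{-\ell}$, so that $\ell\le L$. The exponent $\Lambda$ comes from the following dilation bound.

**Lemma 3:** For $0<s\le1$, we have $P(X/\sqrt s\in A)\le e^{\Lambda-s\ell}$.

*Proof:* The case $s=1$ holds because $\Lambda\ge0$. For $1/u\le s<1$, put $\delta=(su-1)/(u-1)\in[0,s)$. Then $s-\delta=(1-s)/(u-1)$ and $1-\delta=u(s-\delta)$. Hölder's inequality gives

$$P(X/\sqrt s\in A)=s^{d/2}E\big[1_A(X)e^{(1-s)T^2/2}\big]\le s^{d/2}a^\delta u^{d(1-\delta)/2}.$$

Using $\ell\le L$ and (5),

$$s\ell+\log P(X/\sqrt s\in A)\le\frac d2\big[\log s+(1-s)(1+\log u)\big].$$

The right side is largest at $s=1/(1+\log u)$, where it equals $\Lambda$. At $s=1/u$ it equals $L/u$. So for $s<1/u$ we have $s\ell\le L/u\le\Lambda$, and the claim is trivial. ∎

*Step 1: A path representation.* Let $m=\lceil L\rceil$. Let $\xi_1,\dots,\xi_m$ be independent $N(0,I/m)$ vectors with partial sums $S_j$, and take $X=S_m$. Call a path $(\xi_1,\dots,\xi_j)$ *alive* if $(m/i)S_i\in A$ for $1\le i\le j$. For a full path, let $\nu$ be the number of its $m$ cyclic shifts that are alive.

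We claim that $\nu\ge1$ whenever $S_m\in A$. This is the cyclic shift argument of fluctuation theory [16]. Choose a half-space with $S_m\in H_{v,b}\subset A$. The numbers $\langle v,\xi_i-S_m/m\rangle$ sum to zero. Start the path just after an index at which their partial sum is least. All partial sums of the shifted numbers are then nonnegative. So the shifted path satisfies $\langle v,(m/i)S_i\rangle\ge\langle v,S_m\rangle\ge b$ for every $i$, and it is alive.

Define $f=m/\nu$ on full paths that are alive, and $f=0$ on the others. The average of $f$ over the cyclic shifts of a path equals $1_A(S_m)$. By exchangeability,

$$Ef=a,\qquad0\le f\le m\,1_A(S_m).$$

*Step 2: The estimator.* We use a standard interacting particle scheme [6] with $M$ particles. Stage $0$ consists of the empty path, with mass $Z_0=1$.

At stage $j$, create $M$ children independently. Each child is a uniformly chosen member of stage $j-1$, extended by a fresh increment. Keep the children that are alive, and give each the mass $Z_{j-1}/M$. Let $Z_j$ be their total mass. If no child is alive, all later stages are empty.

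Write $\Gamma_j(h)$ for the mass-weighted sum of a function $h$ over stage $j$. The output is $\hat a=\Gamma_m(f)$. Including the evaluation of $\nu$, this takes at most $2m^2M$ runs.

By induction on $j$, $E\Gamma_j(h)=E[h\,1_{\{\text{alive}\}}]$, where the right side refers to an ordinary path of length $j$. Lemma 3 therefore gives

$$EZ_j\le e^{\Lambda-j\ell/m},\qquad0\le j\le m.\tag{10}$$

Let $h_j=E[f\mid\xi_1,\dots,\xi_j]$. It vanishes on paths that are not alive. Hence $\Gamma_j(h_j)$ is a martingale that starts at $a$ and ends at $\hat a$. In particular, $\hat a$ is unbiased.

*Step 3: Large values of $h_j$.* Let $s=j/m$ and $g_j=P(X\in A\mid S_j)$, so that $h_j\le mg_j$. For $\Delta>0$, put $\vartheta_j=a\,e^{s\ell+\Delta}$. By (4), for $\lambda>0$,

$$E\big[g_j1_{\{g_j>\vartheta_j\}}\big]\le\vartheta_j^{-\lambda}a^{(1+\lambda)/(1+s\lambda)}=a\exp\left(-\lambda\Delta+\frac{\lambda^2s(1-s)\ell}{1+s\lambda}\right).$$

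Take $\lambda=2\Delta/L$ and use $s(1-s)\ell\le L/4$. This gives

$$E\big[h_j1_{\{h_j>m\vartheta_j\}}\big]\le m\,a\,e^{-\Delta^2/L}.\tag{11}$$

*Step 4: The error.* Given the past, the $j$th martingale increment is a centered average of $M$ independent terms, each equal to $Z_{j-1}h_j$ evaluated at one child. Split each term according to whether $h_j>m\vartheta_j$. This is the truncation used for ordinary importance sampling in [5].

By (11), the centered average of the large parts has mean absolute value at most $2m\,a\,e^{-\Delta^2/L}$.

The centered average of the small parts has conditional variance at most

$$\frac{m\vartheta_j}M\,Z_{j-1}\,\Gamma_{j-1}(h_{j-1}).$$

By the Cauchy–Schwarz inequality, (10), and $\ell\le m$, its mean absolute value is at most

$$\left(\frac{m\vartheta_j}{M}\,a\,EZ_{j-1}\right)^{1/2}\le a\left(\frac{m\,e^{\Lambda+\Delta+1}}M\right)^{1/2}.$$

Summing over $j$,

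$$\frac{E|\hat a-a|}a\le2m^2e^{-\Delta^2/L}+\left(\frac{m^3e^{\Lambda+\Delta+1}}M\right)^{1/2}.$$

Choose

$$\Delta=\sqrt{L\log(12m^2/\varepsilon)},\qquad M=\big\lceil36\,m^3e^{\Lambda+\Delta+1}/\varepsilon^2\big\rceil.$$

Then $E|\hat a-a|\le\varepsilon a/3$, and Markov's inequality gives success probability at least $2/3$. The logarithm of the number of runs is at most $\Lambda+O(\sqrt{L\log L})$, uniformly in $d$.

*Step 5: Asymptotic equivalence.* Let $d,L\to\infty$.

First suppose $d\ge L^{3/4}$. The ratio of $\log[u/(1+\log u)]$ to $\min(1,u-1-\log u)$ is continuous and positive on $(1,\infty)$. It tends to $1$ as $u\downarrow1$ and to infinity as $u\to\infty$. Hence $\Lambda\ge c\min(d,L)\ge cL^{3/4}$ for an absolute $c>0$. Both remainder terms in (b) are then $o(\Lambda)$.

Now suppose $d<L^{3/4}$. Then $u\sim2L/d$, so $\Lambda\sim(d/2)\log(L/d)$ and $\log L=o(\Lambda)$. The estimator (1) with density $q^*_{\rho,1/2}$, together with (6), gives

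$$\log\mathcal N\le\frac d2\log[e(1+2L/d)]+O(\log L)=(1+o(1))\Lambda.$$

This matches the lower bound and completes the proof. ∎
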